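# The Limit Set of Stochastic Mirror Descent for CV@R Portfolios: Dimension 0, 1, 2, 3, Then Everything

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaabouni's online method for CV@R portfolio optimization runs stochastic mirror descent on simulated lognormal returns, with estimated parameters and the step-size $1/\log(k+2)$. We ask which portfolios such an algorithm keeps returning to. For that step-size and a non-degenerate optimum, the answer is every portfolio made of optimal assets. We then consider step-sizes $\exp(-\nu\sqrt{2\log k})$ and put $\rho=\sigma^2/\nu^2$, where $\sigma$ is the largest volatility. For $\rho<4$, apart from finitely many critical values, we determine the almost sure limit set in every market whose optimum holds all the assets. It is given by a count of large returns. This description fails for every $\rho>4$. With $m\ge4$ identical assets, the limit set is an explicit polyhedral complex of dimension $0,1,2,3$ as $\rho$ runs through $(0,1),(1,2),(2,3),(3,4)$, and it is the whole simplex as soon as $\rho>4$, however large $m$ is.

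## 1 Introduction

Portfolio selection with a penalty on the Conditional Value at Risk (CV@R) was turned into a convex program by Rockafellar and Uryasev [RU00]. Costa, Gadat and Huang [CGH24] solve this program by stochastic mirror descent (SMD), and Chaabouni [Cha23] couples their algorithm with online estimation of the drifts and volatilities. His implementation chains the daily runs into a single descent with step-size $\eta_k=1/\log(k+2)$. This is too slow for the known almost sure convergence theorems, and it raises a natural question: what is the set of limit points of the portfolios produced? Three effects determine the answer.

First, lognormal returns have no exponential moments. When the steps decrease slowly, returns of order $1/\eta_k$ never stop occurring, and each one moves the portfolio a macroscopic distance towards one asset.

Second, several such returns can occur before the algorithm has recovered. If at most $n$ of them can, one expects the limit set to consist of the portfolios that can be reached with $n$ jumps. Proving this requires care, because the occasional much larger return sends the portfolio so close to the boundary of the simplex that the recovery takes an unbounded amount of time, even on the scale of the mean differential equation.

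Third, a single return of order $1/\eta_k^2$ pins the portfolio at a vertex for about $1/\eta_k^2$ iterations. The other weights are then negligible, but their *ratios* perform a random walk with steps of size $\eta_k$, which has just enough time to move by a constant. When these assets come back, they can do so in arbitrary proportions. One very large return thus does the work of arbitrarily many large ones.

Our main result, Theorem 4, shows that counting jumps gives the right answer up to three jumps, and that the third effect then fills the entire simplex at once.

Section 2 fixes the model and Section 3 reviews related results. Section 4 states our theorems, and Section 5 applies them to the market of [Cha23]. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem

There are $m\ge2$ independent assets following geometric Brownian motions, with gross returns
$$Y^i=\exp\left(\mu_i-\sigma_i^2/2+\sigma_iN^i\right),\qquad \sigma_i>0,\quad N\sim\mathcal N(0,I_m).$$
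Let $\Delta$ be the simplex of portfolios, with vertices $\mathbf e_1,\dots,\mathbf e_m$. A *state* is a pair $x=(u,\theta)\in\Delta\times\mathbb R$. It is *interior* if all $u_i>0$. Given a risk level $\alpha\in(0,1)$ and constants $\kappa,b>0$, the objective is the convex function
$$p(u,\theta)=-\kappa\,\mathbb E\langle Y,u\rangle+b\,\mathbb E\big(\theta-\langle Y,u\rangle\big)_+-b\alpha\theta .$$
Minimizing over $\theta$ gives $-\kappa\,\mathbb E\langle Y,u\rangle+b\alpha\,CV@R_\alpha(u)$, up to a constant [RU00].

For $0<\lambda<1-\alpha$, the choice $b=\lambda/(1-\alpha)$, $\kappa=1-b$ gives the function $p_\lambda$ of [Cha23], up to an additive constant and a shift of $\theta$ by $1$. By Lemma 5 below, $p$ has a unique minimizer $x^\star=(u^\star,\theta^\star)$.

### 2.2 SMD with estimated parameters

Put
$$H(x,Y)=\big((\kappa+bJ)Y,\ b(\alpha-J)\big)\in\mathbb R^{m+1},\qquad J=\mathbb 1\{\langle Y,u\rangle<\theta\}.$$
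Then $h(x):=\mathbb EH(x,Y)=-\nabla p(x)$, and $h$ is bounded. Starting from a fixed interior state, SMD produces $X_k=(U_k,\theta_k)$ by
$$U_k^i\propto U_{k-1}^i\exp(\eta_kH_k^i),\qquad \theta_k=\theta_{k-1}+\eta_kH_k^{m+1},\qquad H_k=H(X_{k-1},Y_k).$$

All processes are adapted to a filtration $(\mathcal F_k)$, and $\mathbb P_k,\mathbb E_k$ denote conditioning on $\mathcal F_k$. The vector $Y_k$ is simulated from a standard Gaussian vector $N_k$ independent of $\mathcal F_{k-1}$, using $\mathcal F_{k-1}$-measurable parameters $\xi_k$ in place of $\xi=(\mu,\sigma)$. We assume that, for a constant $C_0$,
$$|\xi_k-\xi|\le C_0k^{-1/3}.\tag{1}$$

This covers the method of [Cha23] after conditioning on the observed prices. Indeed, that method performs at most $k_{\max}$ iterations per day, and by the law of the iterated logarithm its estimation error after $n$ days is almost surely $O(n^{-1/3})$.

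Our object of study is the set $\mathcal L\subset\Delta$ of **limit points** of $(U_k)$.

### 2.3 Step-sizes

We assume that the $\eta_k>0$ are deterministic and decrease to $0$, that $k\eta_k$ is eventually nondecreasing, and that
$$\frac{\log(1/\eta_k)}{\sqrt{2\log k}}\longrightarrow\nu\in[0,\infty).$$
In particular $1/\eta_k=k^{o(1)}$. We set
$$\rho_i=\sigma_i^2/\nu^2\in(0,\infty],\qquad \rho=\max_i\rho_i .$$
The step-size of [Cha23] has $\nu=0$. The Gaussian tail estimate gives, for fixed $\beta>0$ and $0<a<a'\le\infty$,
$$\mathbb P_{k-1}\big(a\le\eta_k^\beta Y_k^i\le a'\big)=k^{-\beta^2/\rho_i+o(1)},\tag{2}$$
uniformly over the parameters allowed by (1).

### 2.4 Mean flow and kicks

Let $P$ be the orthogonal projection onto $\mathcal T=\{(v,s)\in\mathbb R^m\times\mathbb R:\sum_iv_i=0\}$. An interior state is determined by its *dual coordinate* $y(x)=P(\log u,\theta)$, and SMD reads
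$$y(X_k)=y(X_{k-1})+\eta_kPH_k .$$
The **mean flow** $\Phi_t$ on interior states is given by $\dot y=Ph(x)$. It is defined for all $t\in\mathbb R$.

Fix $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$ such that
$$\mathbb P(\min_iY^i<2\theta_-)<\alpha<\mathbb P(\max_iY^i<\theta_+/2).$$
For some $c>0$ we then have
$$h_{m+1}\ge c\ \text{ if }\theta\le2\theta_-,\qquad h_{m+1}\le-c\ \text{ if }\theta\ge\theta_+/2.\tag{3}$$
Hence $2\theta_-<\theta^\star<\theta_+/2$, and forward trajectories do not leave $K=\Delta\times\Theta$.

For $s>0$, the **kick** $S_{i,s}$ multiplies $u_i$ by $e^s$, renormalizes $u$, and leaves $\theta$ unchanged. In view of (2), we give it the **cost** $1/\rho_i$. Let $\mathcal R_<$ be the set of portfolios reached from $x^\star$ by finitely many kicks and forward flows of total cost less than $1$. Flows are free, and the kick sizes and flow times are arbitrary. Define $\mathcal R_\le$ in the same way with total cost at most $1$.

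## 3 Previous Work

The main theorem of [Cha23] compares the optimal values for the true and the estimated parameters. It does not concern the iterates. Almost sure convergence of the iterates is proved in [CGH24, Theorem 2] for square-summable steps and summable biases.

For general stochastic approximation, Nguyen, Nguyen, Nguyen and Maguluri [NNNM26] weaken square-summability to $\sum\eta_k^r<\infty$ when the noise has $r$ moments. None of our step-sizes has a summable power. The condition $\eta_k=o(1/\log k)$ in [Ben99] is for sub-Gaussian noise. Cauvin and Mertikopoulos [CM26] prove convergence rates, occupation bounds and hitting-time bounds for heavy-tailed mirror descent.

The closest results we know of are those of Korostelev [Kor79] and of Godovanchuk and Korostelev [GK83]. They use large deviations to obtain necessary and sufficient conditions for local almost sure convergence. The threshold $\rho=1$ for convergence in Theorem 2 is of that kind, and we do not claim its mechanism as new. Our subject is the limit set beyond that threshold.

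The idea of measuring a rare event by the number of big jumps it needs is due to the heavy-tailed large deviations literature. See Rhee, Blanchet and Zwart [RBZ19], Su and Rhee [SR24] for lognormal increments, and Wang and Rhee [WR25] for gradient flows interrupted by jumps. Theorems 2 and 4 locate exactly where this count stops describing the limit set of SMD.

Deterministic mirror flows started near the boundary are studied in [PF23, BP26]. Mirror descent can be exponentially sensitive to its starting point [VSSK26]. Lemma 7 shows that our flow is nevertheless stable in dual coordinates, uniformly in time. The proofs also use two classical ideas: Łojasiewicz's bound on the length of gradient trajectories and Ważewski's shooting argument.

## 4 Our Results

### 4.1 Logarithmic step-sizes

Let $I$ be the support of $u^\star$, and let $I'$ be the set of indices $i\le m$ that maximize $h_i(x^\star)$. Optimality gives $I\subset I'$, and $I=I'$ is the usual strict complementarity condition. Write $\Delta_I$ for the face of portfolios supported in $I$.

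**Theorem 1.** *Suppose that $\sum_{i\in I}1/\rho_i<1$, as is the case for $\eta_k=1/\log(k+2)$. Then almost surely*
$$\Delta_I\subset\mathcal L\subset\Delta_{I'} .$$
*In particular, if $I=I'$, then $U_k$ converges if and only if the optimal portfolio is a single asset.*

The proof is in Appendix A.3.

### 4.2 At most three kicks

**Theorem 2.** *Suppose that $x^\star$ is interior and that $\rho<4$. Then almost surely*
$$\overline{\mathcal R_<}\subset\mathcal L\subset\overline{\mathcal R_\le}.$$

The two bounds coincide unless some sum of costs equals $1$ exactly, which excludes finitely many values of $\nu$ in a given market. For $\rho<1$ the theorem says that $U_k\to u^\star$.

The difficult part is the upper bound. We show that SMD follows the kicked flow during $\eta_k^{-\beta}$ iterations for every $\beta<2$, however close to the boundary it goes. A direct use of Gronwall's inequality only reaches about $\eta_k^{-1}\log(1/\eta_k)$ iterations. The details are in Appendices A.3 and A.4.

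### 4.3 The transition at $\rho=4$

For a portfolio $v$ with positive weights, let
$$K_v=\{(u,\theta)\in K:\ u_jv_1\le u_1v_j\text{ for all }j\ge2\}.$$

**Theorem 3.** *Suppose that all drifts $\mu_i$ are equal and that $\rho_1>4$. If $h_j>h_1$ on $K_v$ for $j=2,\dots,m$, then $v\in\mathcal L$ almost surely. In particular, $\mathcal L$ almost surely contains a neighborhood of $\mathbf e_1$ in $\Delta$.*

The other volatilities play no role here. They may be so small that assets $2,\dots,m$ eventually have no large returns at all. The proof is in Appendix A.5.

For identical assets the answer is explicit. Define
$$\Sigma_n=\big\{u\in\Delta:\ \text{at most $n$ weights exceed }\min_ju_j\big\}.$$
This is the union of the simplices spanned by the equally weighted portfolio and at most $n$ vertices. Its dimension is $\min(n,m-1)$.

**Theorem 4.** *Suppose that all assets have the same drift and the same volatility. Then almost surely*
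$$\mathcal L=\begin{cases}\Sigma_0&\text{if }0<\rho<1,\\ \Sigma_1&\text{if }1<\rho<2,\\ \Sigma_2&\text{if }2<\rho<3,\\ \Sigma_3&\text{if }3<\rho<4,\\ \Delta&\text{if }\rho>4.\end{cases}$$

*Proof.* By symmetry, $u^\star$ is equally weighted and each set $\{u_i=u_j\}$ is invariant under the flow. The flow therefore preserves the order of the weights. Along a kicked trajectory from $x^\star$, the assets that have not been kicked keep equal and minimal weights, so $n$ kicks lead into $\Sigma_n$. Conversely, a point $v\in\Sigma_n$ with positive weights is reached by at most $n$ kicks, of sizes $\log(v_i/\min_jv_j)$. Theorem 2 now gives the first four cases.

Let $\rho>4$, and take a state with $u_1>u_j$ and $\theta>0$. Let $Y'$ be $Y$ with coordinates $1$ and $j$ exchanged, and let $J'$ be the corresponding indicator. Then
$$h_j-h_1=\tfrac b2\,\mathbb E\big[(J-J')(Y^j-Y^1)\big],\qquad \langle Y'-Y,u\rangle=(u_1-u_j)(Y^j-Y^1).$$
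The integrand is nonnegative. It is positive on the event $\langle Y,u\rangle<\theta<\langle Y',u\rangle$, which is a nonempty open set of values of $Y$: rescale any vector with $Y^j>Y^1$. Hence $h_j>h_1$.

Theorem 3 thus applies to every $v$ with $v_1>v_j>0$ for all $j\ge2$. Up to a permutation of the assets, these points are dense in $\Delta$. Since $\mathcal L$ is closed, a countable dense subset of them gives $\mathcal L=\Delta$. $\square$

The same proof shows that the hypothesis $\rho<4$ of Theorem 2 is sharp. For any finite $\rho>4$ and $m>\rho+1$ identical assets, $\overline{\mathcal R_\le}=\Sigma_{\lfloor\rho\rfloor}$ has empty interior, whereas $\mathcal L=\Delta$.

## 5 Example

The experiment in [Cha23] uses $\mu=(0.15,\,0.03,\,-0.07,\,-0.133)$, $\sigma_1^2=0.025$, $\alpha=0.05$ and $\eta_k=1/\log(k+2)$. Let $F$ be the standard normal distribution function. At $u=\mathbf e_i$, with $\theta$ equal to the $\alpha$-quantile of $Y^i$,
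$$h_i=e^{\mu_i}\big(\kappa+bF(F^{-1}(\alpha)-\sigma_i)\big),\qquad h_j=(1-\lambda)e^{\mu_j}\quad(j\ne i).$$

For the value $\lambda=0.7$ used there, $h_1\approx0.336$ at $\mathbf e_1$, while the largest of the other $h_j$ is $h_2\approx0.309$. So $I=I'=\{1\}$, and Theorem 1 proves that the method converges almost surely.

For $\lambda=0.9$ the two numbers are $0.100$ and $0.103$, so $\mathbf e_1$ is not optimal. No other vertex $\mathbf e_i$ is optimal either, since there $h_i<(1-\lambda)e^{\mu_i}<h_1$. The same method then diverges almost surely. These statements are asymptotic, and with such small volatilities the large excursions are very rare.

## 6 Conclusion & Future Work

Below $\rho=4$, the limit set is governed by how many returns of order $1/\eta_k$ can occur together. Above it, in markets with equal drifts, one return of order $1/\eta_k^2$ gives the limit set full dimension. The number $4$ is the square of this exponent $2$, as (2) shows.

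We have not settled the critical cases in which a sum of costs equals $1$, nor the assets in $I'\setminus I$. For non-identical assets and $\rho>4$, we know the exact limit set only under the hypothesis of Theorem 1. It would be interesting to decide whether the formula of Theorem 2 survives for generic unequal drifts, and to treat correlated assets.

## A Omitted proofs

Positive constants $c,C$ may depend on the model and may change from line to line.

The map from dual coordinates to states is the gradient of
$$\Psi(y)=\log\sum_{i\le m}e^{y_i}+\tfrac12y_{m+1}^2,$$
and $0\preceq\nabla^2\Psi\preceq I$. For interior states this gives
$$\langle y(x')-y(x),\,x'-x\rangle\ge|x'-x|^2,\qquad |x'-x|\le|y(x')-y(x)|.\tag{4}$$

### A.1 Stability of the mean flow

**Lemma 5.** *The function $p$ is smooth on a neighborhood of $\Delta\times\mathbb R$. At every point of $K$, its Hessian is positive definite on $\mathcal T$.*

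*Proof.* Near a state with $u_i>0$, write
$$\mathbb E(\theta-\langle Y,u\rangle)_+=\mathbb E[u_iF_i(t)],\qquad t=\frac{\theta-\sum_{j\ne i}u_jY^j}{u_i},$$
where $F_i(a)=\mathbb E(a-Y^i)_+$. The function $F_i''$ is the lognormal density extended by zero, so all derivatives of $F_i$ are bounded. Since $Y$ has all moments, we may differentiate under the expectation any number of times.

The second derivative of $p$ in the direction $(v,s)$ is
$$\frac b{u_i}\,\mathbb E\Big[F_i''(t)\Big(s-v_it-\sum_{j\ne i}v_jY^j\Big)^2\Big].$$
If this vanishes and $\theta>0$, then $a\mapsto s-\langle v,a\rangle$ vanishes on an open part of the hyperplane $\langle u,a\rangle=\theta$. Thus $(v,s)$ is a multiple of $(u,\theta)$, and $\sum_jv_j=0$ forces $(v,s)=0$. $\square$

**Lemma 6.** *The forward trajectories of $\Phi$ in $K$ have Euclidean length at most a constant $\Lambda$.*

*Proof.* Put $g_i=h_i-\sum_{j\le m}u_jh_j$ for $i\le m$, put $g_{m+1}=h_{m+1}$, and let
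$$G=\sum_{i\le m}u_ig_i^2+g_{m+1}^2 .$$
The flow satisfies $\dot u_i=u_ig_i$ and $\dot\theta=g_{m+1}$. Hence $\dot p=-G$ and $|\dot x|\le\sqrt G$.

A zero $x^\circ\in K$ of $G$ minimizes $p$ over the face given by the support of $u^\circ$. By Lemma 5, there are finitely many such zeros. Let $x\in K$ be close to one of them, and write $d=|x-x^\circ|$ and $G=G(x)$. The vectors $g$ and $h$ have the same projection on $\mathcal T$, so Cauchy–Schwarz gives
$$|\langle h(x),x-x^\circ\rangle|\le\sqrt G\,\Big(\sum_{u_i>0}\frac{(u_i-u_i^\circ)^2}{u_i}+(\theta-\theta^\circ)^2\Big)^{1/2}\le C\sqrt{Gd}.$$
If $g_i(x^\circ)\ne0$, then $i\le m$, $u_i^\circ=0$ and $u_i\le\min(d,CG)$. So we also have $|\langle h(x^\circ),x-x^\circ\rangle|\le C\sqrt{Gd}$.

Strong convexity on $K$ yields
$$cd^2\le\langle h(x^\circ)-h(x),x-x^\circ\rangle\le C\sqrt{Gd},$$
so $d\le CG^{1/3}$. By convexity, $p(x^\circ)-p(x)$ lies between the two inner products bounded above. Therefore $|p(x)-p(x^\circ)|\le CG^{2/3}$.

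Let $\mathcal V$ be the finite set of values of $p$ at the zeros of $G$. By compactness, $G\ge c\operatorname{dist}(p,\mathcal V)^{3/2}$ throughout $K$. The length of a nonconstant trajectory is then at most
$$\int\sqrt G\,dt=\int\frac{|dp|}{\sqrt G}\le C\int_{\min_Kp}^{\max_Kp}\operatorname{dist}(a,\mathcal V)^{-3/4}\,da<\infty.\qquad\square$$

For $x\in K$, let $A(x)$ be the inverse of $P\nabla^2p(x)$ on $\mathcal T$. It is uniformly positive definite and Lipschitz in $x$. Hence, for a constant $C_A$ and all $x,x'\in K$ and $d\in\mathcal T$,
$$\langle d,A(x')d\rangle\le(1+C_A|x'-x|)\,\langle d,A(x)d\rangle.\tag{5}$$

**Lemma 7.** *There are $\delta_0>0$ and $C_1\ge1$ such that the following hold for interior states $x\in K$ and $x'$, with $d=y(x')-y(x)$.*

*(i) If $|d|\le\delta_0$, then $\langle A(x)d,\,h(x')-h(x)\rangle\le0$.*

*(ii) If $|d|<\delta_0/C_1$, then $|y(\Phi_tx')-y(\Phi_tx)|\le C_1|d|$ for all $t\ge0$.*

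*Proof.* By Taylor's formula and (4), the inner product in (i) is at most
$$-\langle d,x'-x\rangle+C|d|\,|x'-x|^2\le-(1-C|d|)\,|x'-x|^2 .$$

For (ii), let $d_t=y(\Phi_tx')-y(\Phi_tx)$ and $Q_t=\langle d_t,A(\Phi_tx)d_t\rangle$. As long as $|d_t|\le\delta_0$, part (i) and (5) give $\dot Q_t\le C_A|\frac{d}{dt}\Phi_tx|\,Q_t$. By Lemma 6, $Q_t\le e^{C_A\Lambda}Q_0$. So $|d_t|\le C_1|d|$ for a suitable $C_1$, and $|d_t|$ never reaches $\delta_0$. $\square$

### A.2 Control of the noise

All conditional moments of $H_k$ are bounded uniformly in $k$. Differentiating the Gaussian density in its parameters and using (1), we also obtain
$$|\mathbb E_{k-1}H_k-h(X_{k-1})|\le Ck^{-1/3}.\tag{6}$$

We use the standard Lyapunov function
$$V(x)=\sum_iu_i^\star\log(u_i^\star/u_i)+\tfrac12(\theta-\theta^\star)^2\ge0 .$$
Up to a constant it equals $\Psi(y)-\langle x^\star,y\rangle$, so its gradient in $y$ is $x-x^\star$. The bound on $\nabla^2\Psi$ and the convexity of $p$ give
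$$V(X_l)\le V(X_{l-1})+\eta_l\langle X_{l-1}-x^\star,H_l\rangle+\tfrac12\eta_l^2|H_l|^2,\qquad \langle x-x^\star,h(x)\rangle\le p(x^\star)-p(x).\tag{7}$$

**Lemma 8.** *Let $T_n=\sum_{l\le n}\eta_l$. Almost surely, for every neighborhood $B$ of $x^\star$,*
$$\frac1{T_n}\sum_{l\le n}\eta_l\mathbb 1\{X_{l-1}\in B\}\to1,\qquad \frac1{T_n}\sum_{l\le n}\eta_lH_l\to h(x^\star).$$

*Proof.* The sequence $\theta_l$ has bounded steps and increases whenever it is negative, so it is bounded below by a constant. By (3) and (6), for large $l$,
$$\mathbb E_{l-1}e^{\theta_l}\le(1-c\eta_l)e^{\theta_{l-1}}+C\eta_l .$$
Hence $\sup_l\mathbb Ee^{|\theta_l|}<\infty$, and $\theta_l=O(\log l)$ almost surely.

Since $\eta_l/T_l\le1/l$, martingale convergence and Kronecker's lemma give
$$\frac1{T_n}\sum_{l\le n}\eta_l(\zeta_l-\mathbb E_{l-1}\zeta_l)\to0\quad\text{a.s.}$$
for every adapted sequence $(\zeta_l)$ bounded in $L^2$.

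Take $\zeta_l=\langle X_{l-1}-x^\star,H_l\rangle+\frac12\eta_l|H_l|^2$. By (6) and (7), $\mathbb E_{l-1}\zeta_l\le p(x^\star)-p(X_{l-1})+o(1)$, while $\sum_{l\le n}\eta_l\zeta_l\ge-V(X_0)$. So the weighted averages of $p(X_{l-1})-p(x^\star)$ tend to $0$. This proves the first claim, because $p-p(x^\star)$ is bounded below by a positive constant outside $B$.

The second claim follows by taking $\zeta_l=H_l$, since $h$ is bounded and continuous. $\square$

Given $\gamma\in(0,1)$, say that asset $i$ has a *shock* at step $l$ if $Y_l^i>\eta_l^{-\gamma}$. A step with no shock is *ordinary*. Put
$$\bar H_l=H_l\,\mathbb 1\{l\text{ is ordinary}\},\qquad\varepsilon_l=\bar H_l-h(X_{l-1}).$$

**Lemma 9.** *Suppose that $\nu>0$. Fix $\gamma\in(0,1)$, $\beta\in(1,2)$ and $\delta,M>0$. For all large $k$ and any predictable vectors $\varphi_l$ with $|\varphi_l|\le M$, the following holds with $\mathbb P_k$-probability at least $1-k^{-2}$. For all $k\le s\le t\le2k$,*
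$$\Big|\sum_{s<l\le t}\eta_l\langle\varphi_l,\varepsilon_l\rangle\Big|+\sum_{s<l\le t}\eta_l^2|\bar H_l|^2\le\delta\big(1+(t-s)\eta_k^\beta\big).$$

*Proof.* Write $\eta=\eta_k$, so that $\eta/2\le\eta_l\le\eta$ in this range. In both sums, the terms are bounded by $C\eta^{1-\gamma}$ and have conditional variance at most $C\eta^2$. Their conditional means are $O(\eta^2)$, by (6) and because $H_l$ has bounded moments of every order. Over $\lceil\eta^{-\beta}\rceil$ steps these means add up to $o(1)$.

Freedman's inequality [Fre75] states that a martingale started at $0$, with increments bounded by $a$ and total conditional variance at most $v$, ever exceeds $r$ in absolute value with probability at most $2\exp(-r^2/(2v+2ar))$. So the probability that one of the two sums exceeds $\delta/2$ within $\lceil\eta^{-\beta}\rceil$ steps of a given $s$ is at most
$$4\exp\big(-c\,\eta^{-\min(1-\gamma,\,2-\beta)}\big).$$
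Since $\nu>0$, this is less than $k^{-4}$ for large $k$. Take a union bound over $s$, and cut $(s,t]$ into at most $1+(t-s)\eta^\beta$ such blocks. $\square$

### A.3 Reaching a set infinitely often

For sets of states, write $B\xrightarrow{a}B'$ if, for every $\epsilon>0$ and all large $k$,
$$\mathbb P_k\big(X_l\in B'\text{ for some }l\in[k,k+k^\epsilon]\big)\ge k^{-a-\epsilon}\quad\text{on }\{X_k\in B\}.$$
By conditioning at the first hitting time, these relations compose, and their exponents add.

**Lemma 10.** *Let $O$ be an open set of states.*

*(i) If $B$ is a compact set of interior states, $t\ge0$ and $\Phi_t(B)\subset O$, then $B\xrightarrow0O$.*

*(ii) If $B$ is compact, $u_i>0$ on $B$ and $S_{i,s}(B)\subset O$, then $B\xrightarrow{1/\rho_i}O$.*

*(iii) If $B$ is a neighborhood of $x^\star$ and $B\xrightarrow aO$ with $a<1$, then almost surely $X_k\in O$ infinitely often.*

*Proof.* (i) The step-sizes after time $k$ add up to $t$ within $O(1/\eta_k)$ iterations. On this stretch, the partial sums of $\eta_l(H_l-h(X_{l-1}))$ tend to $0$ uniformly in $\mathbb P_k$-probability, by (6) and Doob's inequality. Gronwall's inequality in dual coordinates then shows that $O$ is reached with probability tending to $1$, uniformly over $B$.

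(ii) Fix a small $\delta>0$. By (2) and independence, the event that $|\kappa\eta_{k+1}Y_{k+1}^i-s|\le\delta$ and $Y_{k+1}^j\le1$ for all $j\ne i$ has probability $k^{-1/\rho_i+o(1)}$. On this event $J=0$ for large $k$, so $X_{k+1}$ is within $\delta+O(\eta_k)$ of $S_{i,s}(X_k)$.

(iii) Choose $\epsilon>0$ with $a+2\epsilon<1$. By Lemma 8, the number of visits to $B$ before time $n$ is eventually at least $T_n/(2\eta_1)=n^{1-o(1)}$. Let $\tau_1$ be the first visit, and let $\tau_{j+1}$ be the first visit after time $\tau_j+\tau_j^\epsilon$. At least $n^{1-\epsilon-o(1)}$ of these times precede $n$, so $\sum_{j\ge2}\tau_j^{-a-\epsilon}=\infty$. The event that $O$ is hit during $[\tau_j,\tau_j+\tau_j^\epsilon]$ belongs to $\mathcal F_{\tau_{j+1}}$. Lévy's conditional Borel–Cantelli lemma concludes the proof. $\square$

*Proof of the lower bound in Theorem 2.* Let $x$ be obtained from $x^\star$ by kicks and flows of total cost $a<1$, and let $O$ be an open set containing $x$. Working backwards by continuity, choose compact neighborhoods of the intermediate states, each mapped into the interior of the next and the last into $O$. Lemma 10 shows that $O$ is visited infinitely often. Apply this to a countable base of open sets. $\square$

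*Proof of Theorem 1.* Every portfolio with support $I$ is obtained from $u^\star$ by one kick on each asset of $I$. The preceding argument, using kicks only, gives $\Delta_I\subset\mathcal L$. For $i\in I$ and $j\notin I'$, Lemma 8 gives
$$T_n^{-1}\log(U_n^j/U_n^i)\to h_j(x^\star)-h_i(x^\star)<0,$$
so $U_n^j\to0$. $\square$

### A.4 The upper bound in Theorem 2

Since $\rho<4$, we can choose $\max(1,\sqrt\rho)<\beta'<\beta<2$. Choose $\gamma<1$ such that $\gamma^2a>1$ whenever $a>1$ is a sum of at most four costs. Put $L_k=\lfloor\eta_k^{-\beta}\rfloor$, and give a shock on asset $i$ the cost $1/\rho_i$.

**Step 1: the shocks.** We claim that almost surely, for all large $k$,
$$\max_iY_k^i\le\eta_k^{-\beta'},\quad\text{and the shocks in }(k,k+L_k]\text{ have total cost at most }1.\tag{8}$$
The first assertion follows from (2) and the Borel–Cantelli lemma, as $\beta'^2>\rho$.

If the second assertion fails, then some set of at most four shocks has total cost $a>1$, because each cost exceeds $1/4$. There are $k^{o(1)}$ choices of their assets and times. By (2), each choice has probability $k^{-\gamma^2a+o(1)}$, which is summable. This proves (8). In particular, each window contains at most three shocks.

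**Step 2: following the kicked flow.** Fix a small $\delta>0$, and call $k$ *good* if $|y(X_k)-y(x^\star)|\le\delta$.

For each $k$, define an adapted reference path in $K$ starting at $\bar x_k=x^\star$. On an ordinary step, let $\bar x_l=\Phi_{\eta_l}(\bar x_{l-1})$. On any other step, obtain $\bar x_l$ by applying $S_{i,\eta_lH_l^i}$ for each shocked asset $i$. Put
$$d_l=y(X_l)-y(\bar x_l),\qquad \Pi_l=\prod_{k<j\le l}\big(1+C_A|\bar x_j-\bar x_{j-1}|\big),\qquad Q_l=\frac{\langle d_l,A(\bar x_l)d_l\rangle}{\Pi_l}.$$
Under (8), for $l\le k+L_k$, the portfolio of $\bar x_l$ lies in $\mathcal R_\le$. Moreover $1\le\Pi_l\le C$ by Lemma 6, since the path consists of at most four flow segments and three kicks.

Suppose that $|d_{l-1}|\le\delta_0$. On an ordinary step,
$$d_l-d_{l-1}=\eta_lP\big(\varepsilon_l+h(X_{l-1})-h(\bar x_{l-1})\big)+O(\eta_l^2).$$
By (5), $Q_l\le\langle d_l,A(\bar x_{l-1})d_l\rangle/\Pi_{l-1}$. Expanding the square and using Lemma 7(i), we get
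$$Q_l\le Q_{l-1}+\eta_l\langle\varphi_l,\varepsilon_l\rangle+C\eta_l^2(1+|\bar H_l|^2),\qquad \varphi_l=\frac{2A(\bar x_{l-1})d_{l-1}}{\Pi_{l-1}}\,\mathbb 1\{|d_{l-1}|\le\delta_0\}.$$
On any other step the shocked coordinates cancel, so $|d_l-d_{l-1}|\le C\eta_k^{1-\gamma}$. The same inequality then holds with an additional term $C\eta_k^{1-\gamma}$.

Apply Lemma 9, with tolerance $\delta^2$, to $\varphi_l$ and to
$$\varphi_l'=(X_{l-1}-x^\star)\,\mathbb 1\{|d_{l-1}|\le\delta_0\}.$$
Both sequences are predictable and bounded. By the Borel–Cantelli lemma, both conclusions hold almost surely for all large $k$.

Let such a $k$ be good. Summing the inequality for $Q_l$ gives $Q_l\le C\delta^2+o(1)$ for $l\le k+L_k$, up to and including the first time that $|d_l|>\delta_0$. The constant does not depend on $\delta$. For small $\delta$ there is therefore no such time, and
$$|d_l|\le C\delta\qquad(k\le l\le k+L_k).\tag{9}$$

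**Step 3: returning to the optimum.** Suppose that a large good time $k$ is followed by no good time in $(k,k+L_k]$. Then $p(X_l)-p(x^\star)\ge c_\delta>0$ throughout that window.

On ordinary steps we use (7), and we control the noise by Lemma 9 for $\varphi'$. By (9), the gradient $x-x^\star$ of $V$ stays bounded. So by (8), each of the at most three other steps increases $V$ by at most $C\eta_k^{1-\beta'}$. Altogether,
$$0\le V(X_{k+L_k})\le C+C\eta_k^{1-\beta'}-\tfrac12c_\delta\,\eta_k(L_k-4).$$
This is impossible for large $k$, because $\eta_kL_k\sim\eta_k^{1-\beta}$ and $\beta>\beta'>1$.

By Lemma 8 there are infinitely many good times. It follows that every large $l$ lies in the window of a large good time. By (9) and (4),
$$\limsup_l\ \operatorname{dist}(U_l,\mathcal R_\le)\le C\delta .$$
Letting $\delta\to0$ along a sequence finishes the proof. $\square$

### A.5 Proof of Theorem 3

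Let $\bar\mu$ be the common drift. We first check that $x^\star$ is interior. At $x^\star$ we have $\mathbb EJ=\alpha$. If $u_j^\star=0$, then $J$ is independent of $Y^j$, so
$$h_j(x^\star)=(\kappa+b\alpha)e^{\bar\mu}>\kappa e^{\bar\mu}+b\,\mathbb E[J\langle Y,u^\star\rangle]=\sum_iu_i^\star h_i(x^\star).$$
This contradicts optimality. If $\nu=0$, Theorem 1 now gives $\mathcal L=\Delta$. We therefore assume that $\nu>0$.

In this subsection, the indices $i,j$ range over $2,\dots,m$. We use the coordinates $z_j=\log(u_1/u_j)$ and $\theta$, which are an invertible linear function of $y$. Along the flow $\dot z_j=-r_j$, where $r_j=h_j-h_1$. At the vertex,
$$r_j(\mathbf e_1,\theta)=b\,\mathbb E\big[(e^{\bar\mu}-Y^1)\mathbb 1\{Y^1<\theta\}\big]=:r(\theta)>0\qquad(\theta>0).$$
The essential point is that this value does not depend on $j$. By smoothness, on $K$,
$$|r_j(u,\theta)-r(\theta)|\le C|u-\mathbf e_1|\le Ce^{-\min z}.\tag{10}$$
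In particular, the hypothesis of Theorem 3 holds for all $v$ with positive weights close to $\mathbf e_1$. So its last assertion follows from its first.

Let $q$ be the $\alpha$-quantile of $Y^1$. The function $h_{m+1}(\mathbf e_1,\cdot)$ is strictly decreasing on $\Theta$ and vanishes at $q$. By continuity we obtain the following property.

> **(D)** For each $\epsilon>0$ there is $c_\epsilon>0$ such that, at all states of $K$ with $|\theta-q|\ge\epsilon$ and $u$ close enough to $\mathbf e_1$, the drift $h_{m+1}$ points towards $q$ and has size at least $c_\epsilon$.

The first lemma says that $v$ lies on a trajectory coming out of the vertex.

**Lemma 11.** *If all $r_j$ are positive on $K_v$, there is a trajectory $(x(t))_{t\le0}$ of the flow in $K$ with $u(0)=v$ such that, as $t\to-\infty$,*
$$R(t):=\min z(t)\to\infty,\qquad z(t)-R(t)\mathbf 1\to w,\qquad\theta(t)\to q,$$
*for some $w\in\mathbb R^{m-1}$ with $\min w=0$.*

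*Proof.* Run the flow backwards from $(v,\vartheta)$, with $\vartheta\in\Theta$. Consider the set of $\vartheta$ for which $\theta$ eventually exceeds $\theta_+$, and the set for which it eventually falls below $\theta_-$. Both are open in $\Theta$. By (3) they are disjoint, and they contain $\theta_+$ and $\theta_-$ respectively. Since $\Theta$ is connected, some backward trajectory stays in $K$.

On the compact set $K_v$, each $z_j$ increases in backward time at a rate bounded below. So this trajectory stays in $K_v$, and $R(t)$ grows at least linearly in $|t|$. By (10), each $\dot z_i-\dot z_j$ is integrable, which gives the limit $w$.

Finally, suppose that $|\theta(t)-q|\ge\epsilon$ at a sufficiently negative time. By (D), $\theta$ would then leave $\Theta$ in backward time. Hence $\theta(t)\to q$. $\square$

The second lemma says that one return of order $\eta_k^{-2}$ can produce any $w$.

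**Lemma 12.** *Let $w\in\mathbb R^{m-1}$ satisfy $\min w=0$, and let $\delta\in(0,1)$. Put $z^\star=z(x^\star)$ and*
$$B=\{\|z-z^\star\|_\infty\le\delta/2,\ 2\theta_-\le\theta\le\theta_+/2\},\qquad B_R=\{\|z-R\mathbf 1-w\|_\infty\le6\delta,\ |\theta-q|\le\delta\}.$$
*Then $B\xrightarrow{4/\rho_1}B_R$ for every sufficiently large $R$.*

*Proof.* Suppose that $X_{k-1}\in B$. Write $\eta=\eta_k$ and $z(l)=z(X_l)$. By (2), with probability $k^{-4/\rho_1+o(1)}$ we have $\eta^{-2}\le Y_k^1\le2\eta^{-2}$ and $Y_k^j\le1$ for all $j\ge2$. For large $k$ this implies $J=0$ and
$$\frac\kappa{2\eta}\le z_j(k)\le\frac{3\kappa}\eta,\qquad |z_i(k)-z_j(k)-(z_i^\star-z_j^\star)|\le2\delta.\tag{11}$$
Let $\tau$ be the first time $l\ge k$ with $\min z(l)\le R$. It suffices to show that, after such a step, $\tau-k=O(\eta^{-2})$ and $X_\tau\in B_R$ with $\mathbb P_k$-probability bounded below.

We will choose a small $\delta'<\min(\delta/3,\theta_-/2)$, then a large $R$, and then let $k\to\infty$. Apply Lemma 9 with $\gamma=1/2$, $\beta=3/2$ and tolerance $\delta'$ to the constant vectors that give the increments of the $z_j$ and of $\theta$. Let $\Omega$ be the event that these bounds hold and that no shock occurs in $(k,k+\eta^{-3}]$. By (2), $\mathbb P_k(\Omega)\to1$. Steps 1 and 2 take place on $\Omega$ and within this window.

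**Step 1: the quantile.** If $h_{m+1}\le-c$ at $X_s,\dots,X_{t-1}$, then for large $k$
$$\theta_t\le\theta_s+\delta'-c\eta(t-s)/4 .$$
The symmetric bound holds for a positive drift. Single steps of $\theta$ are $O(\eta)$. Applying these bounds to the excursions above $\theta_+/2$ and below $2\theta_-$, we see from (3) that $X_l$ stays in $K$.

For large $R$, we can argue in the same way with (D) and $\epsilon=\delta'$. Before time $\tau$, the sequence $\theta_l$ cannot avoid $[q-\delta',q+\delta']$ for $\eta^{-3/2}$ steps, and after entering this interval it stays within $3\delta'$ of $q$. Hence
$$|\theta_l-q|\le3\delta'\qquad(k+\eta^{-3/2}\le l\le\tau).\tag{12}$$

**Step 2: the duration.** For large $R$, (10) gives $r_j(X_l)\ge r_0:=\frac12\min_\Theta r$ for $k\le l<\tau$. So for $k\le s\le t\le\tau$,
$$\tfrac14r_0\,\eta(t-s)-1\le z_j(s)-z_j(t)\le C\eta(t-s)+1 .$$
With (11), this shows that for large $k$
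$$t_1\eta^{-2}\le\tau-k\le t_2\eta^{-2},$$
where $0<t_1<t_2$ do not depend on $\delta'$ or $R$.

Ordinary steps have size $O(\eta^{1/2})$, so $\min z(\tau)=R+o(1)$. Taking $t=\tau$ above gives $\min z(s)\ge R-2+\frac14r_0\eta(\tau-s)$. Summing a geometric series, we obtain
$$\sum_{k\le s<\tau}\eta\,e^{-\min z(s)}\le Ce^{-R}.\tag{13}$$

**Step 3: the ratios.** Let $\tilde Y_l$ be the return built from $N_l$ with the true parameters. Define
$$W_t^j=\eta\sum_{k<l\le t}\big(\kappa+b\,\mathbb 1\{\tilde Y_l^1<q\}\big)\big(e^{\bar\mu}-\tilde Y_l^j\big).$$
The summands are centered i.i.d. vectors, independent of $\mathcal F_k$, with a diagonal and nonsingular covariance matrix. Consider the event
$$\|W_t-(w-z^\star)\|_\infty<\delta/2\quad\text{whenever }t_1\eta^{-2}\le t-k\le t_2\eta^{-2}.\tag{14}$$
By Donsker's theorem and the full support of Wiener measure, for large $k$ this event has probability at least some $\pi>0$. The number $\pi$ does not depend on $\delta'$ or $R$.

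Fix $i,j$. The increments of $z_i-z_j$ are $\eta_l\zeta_l$, where $\zeta_l=H_l^j-H_l^i$. The increments of $W^i-W^j$ are $\eta\tilde\zeta_l$, where $\tilde\zeta_l$ is the same difference computed from $H((\mathbf e_1,q),\tilde Y_l)$. The discrepancy between the two consists of a drift and a martingale.

For the drift, (6), (10) and (13) show that on $\Omega$, for large $R$ and $k$,
$$\sum_{k<l\le\tau}\eta_l|\mathbb E_{l-1}\zeta_l|\le Ce^{-R}+C\eta^{-1}k^{-1/3}\le\delta .$$

For the martingale, let $\chi_l$ be the predictable indicator of the event that $l-1<k+\eta^{-3/2}$ or $|X_{l-1}-(\mathbf e_1,q)|\le4\delta'$. Put
$$M_t=\sum_{k<l\le t}\chi_l\big(\eta_l\zeta_l-\eta_l\mathbb E_{l-1}\zeta_l-\eta\tilde\zeta_l\big).$$
By (12), for large $R$ we have $\chi_l=1$ for all $l\le\tau$ on $\Omega$.

By dominated convergence, $H(x,Y)$, viewed as a function of the Gaussian vector, is continuous in $L^2$ with respect to the state and the parameters at $((\mathbf e_1,q),\xi)$. Also $\eta_l/\eta\to1$ uniformly in the window. Doob's inequality therefore gives
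$$\mathbb E_k\max_{t\le k+t_2\eta^{-2}}M_t^2\le C\eta^{1/2}+\omega(\delta')+o(1),$$
where $\omega(\delta')\to0$ as $\delta'\to0$. Choose $\delta'$ so small that, for large $k$, with probability at least $1-\pi/2$ we have $\max_t|M_t|\le\delta$ for all pairs $i,j$.

This last event, the event (14) and $\Omega$ hold together with probability at least $\pi/2-o(1)$. Adding the errors from (11), (14), the drift and the martingale, we then have
$$|z_i(\tau)-z_j(\tau)-(w_i-w_j)|\le5\delta\qquad\text{for all }i,j .$$
Maximizing over $j$ and using $\min w=0$ gives $|z_i(\tau)-\min z(\tau)-w_i|\le5\delta$. Together with $\min z(\tau)=R+o(1)$ and (12), this shows that $X_\tau\in B_R$. $\square$

*Proof of Theorem 3.* Take the trajectory and the vector $w$ from Lemma 11, and let $O$ be an open set containing $x(0)$. Fix a small $\delta>0$. For a sufficiently negative $t$, we have $x(t)\in B_{R(t)}$, and Lemma 12 applies with $R=R(t)$.

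The compact set $B_{R(t)}$ has diameter at most $C\delta$ in dual coordinates. By Lemma 7(ii) and (4), its image under $\Phi_{|t|}$ lies within $CC_1\delta$ of $x(0)$. This bound does not depend on $t$, so the image lies in $O$ if $\delta$ was chosen small enough. Lemmas 12 and 10(i) give
$$B\xrightarrow{4/\rho_1}B_{R(t)}\xrightarrow{\ 0\ }O .$$
Since $B$ is a neighborhood of $x^\star$ and $4/\rho_1<1$, Lemma 10(iii) shows that $O$ is almost surely visited infinitely often. Letting $O$ shrink to $x(0)$ along a sequence gives $v\in\mathcal L$. $\square$
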